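\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\RegExp}{\mathrm{RegExp}}
\newcommand{\Stay}{\mathsf{stay}}
\newcommand{\Go}{\mathsf{go}}
\newcommand{\Exit}{\mathsf{exit}}
\newcommand{\Loop}{\mathsf{loop}}
\newcommand{\STEP}[1]{\medskip\noindent(\textbf{STEP~#1})}

\title{The exponential price of short episodes\\ in average reward Markov decision processes}
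\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic algorithms for average reward Markov decision processes keep their policy fixed over episodes.
Boone and Gaujal (2025) proposed to end an episode once a visit count has grown by a factor $1+f(t)$, rather than doubled.
They showed that $f(t)=o(1/\log t)$ gives \texttt{KLUCRL} logarithmic regret of exploration, while nearly preserving the growth rate of its regret.
We prove that every such $f$ has an exponential price.
On models covered by their theorem, with $S$ states, diameter $O(S)$ and constant gaps, the regret is asymptotically at least $2^{S/2-2}\log T$, against $O(S\log T)$ with the doubling trick.
We match this lower bound, up to polynomial factors, by an upper bound for all non-degenerate models.
We also locate the remedy.
When $f(t)\log t$ has a limit, the algorithm guarantees both a polynomial regret constant and logarithmic regret of exploration if and only if this limit is positive and finite.
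\end{abstract}

\section{Introduction}

Optimism is the standard route to regret guarantees in average reward Markov decision processes (MDPs).
Algorithms such as \texttt{UCRL2} (Jaksch et al., 2010) and \texttt{KLUCRL} (Filippi et al., 2010) compute the best policy of the best plausible model, and follow it until some visit count doubles.
On a fixed model their regret is logarithmic, with a leading constant that is \emph{polynomial} in the size of the model, its diameter and its inverse gain gap.
This is a main reason to use them, because undirected methods such as $\varepsilon$-greedy may need exponentially many attempts to reach an informative state (see Osband et al., 2019).

The doubling trick has the drawback that a bad policy is kept for longer and longer.
Boone and Gaujal (2023) measured this by the \textbf{regret of exploration}, the regret over the $T$ steps that follow a switch away from an optimal policy.
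Boone and Gaujal (2025) then brought it from $\Omega(T)$ down to $O(\log T)$ with the \textbf{vanishing multiplicative} rule, which replaces the factor $2$ by $1+f(t)$ with $f(t)=o(1/\log t)$.
Their bounds and experiments suggest that this costs next to nothing in regret, but the model dependent constants are not tracked.
One would expect a polynomial loss at worst, since a change of policy costs at most about one diameter.

We show that the loss is exponential.
Suppose that the learner sets out to sample an uncertain action at the end of a corridor.
With short episodes, it leaves as soon as that action looks best, so the optimistic advantage of the trip is tiny.
The samples collected \emph{in the corridor} are enough to erase this advantage.
The learner plans again on the way, turns back at the last state, and leaves the uncertain action untested.
It only gets through when chance prevents it from planning, which is exponentially rare.

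Earlier obstructions are of a different kind.
Switching costs motivate sampling in blocks in bandits (Agrawal et al., 1988), and Ortner (2010) showed that episodes are needed by means of a model with two optimal cycles.
Our models have a single optimal policy and large gaps.
In finite horizon, Simchowitz and Jamieson (2019) and Dann et al.\ (2021) showed that optimistic algorithms miss the best model dependent constant by polynomial factors.
In average reward, the best constant is described by Boone and Maillard (2025) and attained by Boone (2025) with a different algorithm.

\paragraph{Contribution}
We determine how the guarantees of the vanishing multiplicative rule depend on $\varphi:=\lim f(t)\log t$.
Our main result is an exponential lower bound on the regret constant for $\varphi=0$, which is the whole range in which Boone and Gaujal (2025) bound the regret of exploration.
It holds when the kernel is known, and also when only its support is known.
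We complement it with a general upper bound that it matches up to polynomial factors, and that is polynomial for $\varphi>0$.
Finally, we show that logarithmic regret of exploration persists exactly for $\varphi<\infty$.

\section{Preliminaries}

\paragraph{General notations}
We write $\KL$ for the Kullback--Leibler divergence, $\kl$ for its Bernoulli version, $\spn(h):=\max h-\min h$ and $y_+:=\max\{y,0\}$.
Asymptotic statements about random quantities hold almost surely, for a fixed model.
The letters $C,c$ denote positive absolute constants whose values may change.

\subsection{Markov decision processes in average reward}

A \textbf{model} $M$ has a set $\cS$ of $S$ states, a finite set $\cZ$ of state-action pairs, a kernel $p$ and Bernoulli rewards with means $r$.
All models are communicating.
The \textbf{diameter} $D$ is the largest expected number of steps needed to travel between two states.
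With $g^*$ and $h^*$ the optimal gain and bias, the \textbf{gap} of $z=(s,a)$ is
\[
\Delta^*(z):=g^*+h^*(s)-r(z)-p(z)h^*.
\]
It is standard that $\spn(h^*)\le D$ and $0\le\Delta^*\le 1+D$.

A model is \textbf{non-degenerate} if every state $s$ has exactly one action $\pi^*(s)$ with zero gap, and $\pi^*$ has a single recurrent class $\cS^*$.
This is Definition~4 of Boone and Gaujal (2025), written in terms of gaps.
The \textbf{optimal pairs} are $\cZ^{**}:=\{(s,\pi^*(s)):s\in\cS^*\}$.

Two parameters enter our bounds.
Let $\Delta_{\min}$ be the minimum of $1$ and the positive gaps.
Let $H$ be the largest expected number of steps that $\pi^*$ takes to go from a state of $\cS$ to a given state of $\cS^*$.
The \textbf{size} of $M$ is
\[
Q:=\max\{2,\ |\cZ|,\ D,\ H,\ 1/\Delta_{\min}\}.
\]
The \textbf{path probability} $\chi$ is the smallest positive value of $\prod_{j<n}p(s_{j+1}|s_j,a_j)$ over paths with distinct states $s_0,\dots,s_n$.
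It can be exponentially small in $Q$.

\subsection{\texttt{KLUCRL} and the vanishing multiplicative rule}

We use the algorithm of Boone and Gaujal (2025).
Let $Z_t=(S_t,A_t)$ be the pair played at time $t$, let $N_z(t)$ be the number of plays of $z$ before $t$, and let $\ell(t):=\log(2et)$.
The learner knows closed sets $\cR^0_z\ni r(z)$ and $\cP^0_z\ni p(z)$.
From the empirical rewards and kernels, it forms the set of \textbf{plausible} models $\cM(t):=\prod_z\cR_z(t)\times\cP_z(t)$, where
\begin{align*}
\cR_z(t)&:=\{r'\in\cR^0_z: N_z(t)\,\kl(\hat r_z(t),r')\le\ell(t)\},\\
\cP_z(t)&:=\{p'\in\cP^0_z: N_z(t)\,\KL(\hat p_z(t)\|p')\le S\ell(t)\}.
\end{align*}
We write $U_z(t):=\max\cR_z(t)$.

Episode $k$ begins at a \textbf{planning time} $t=t_k$, when Extended Value Iteration returns a deterministic policy $\pi_t$.
We only use the following properties, with $\eta:=t^{-1/2}$.
If $M\in\cM(t)$, then there are $\tilde g\in\mathbf R$, a vector $\tilde h$ with $\spn(\tilde h)\le D$ and a plausible model $(\tilde r,\tilde p)$ such that
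\begin{align}
r'(z)+p'(z)\tilde h-\tilde h(s)&\le\tilde g+\eta
&&\text{for all $z=(s,a)$ and all plausible $(r',p')$},\tag{E1}\label{E1}\\
\tilde r(z)+\tilde p(z)\tilde h-\tilde h(s)&\ge\tilde g-\eta
&&\text{for all $z=(s,\pi_t(s))$}.\tag{E2}\label{E2}
\end{align}
They hold for exact planning (Boone and Gaujal, 2025, Appendix~B.1) and for the usual stopping criterion with precision $\eta$ (Jaksch et al., 2010).
By \eqref{E1}, no policy has gain above $\tilde g+\eta$ in a plausible model.
In particular, $\tilde g+\eta\ge g^*$.

Given $f:\mathbf N\to[0,1]$, the next planning time is the first $t>t_k$ at which $z=(S_t,\pi_{t_k}(S_t))$ satisfies
\begin{equation}
N_z(t)>(1+f(t_k))\max\{1,N_z(t_k)\}.\tag{\texttt{VM}}\label{VM}
\end{equation}
By the \textbf{doubling trick} we mean the case $f\equiv1$.
We assume throughout that
\[
\varphi:=\lim_{t\to\infty}f(t)\log t\in[0,\infty]
\]
exists. Three elementary facts are used repeatedly.
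\begin{itemize}
\item[(F1)] Almost surely, $M\in\cM(t)$ for all large $t$.
Indeed, $\KL$ is at most the chi-square divergence, which is $O(\log\log N/N)$ after $N$ samples by the law of the iterated logarithm.
\item[(F2)] Episode $k$ plays $z$ at most $f(t_k)N_z(t_k)+3$ times. Hence $t_{k+1}\le(1+f(t_k))t_k+3|\cZ|$.
\item[(F3)] An episode can only end at a state that it has already visited.
So if its policy can reach a pair from its first state, it plays that pair with conditional probability at least $\chi$.
\end{itemize}
Fact (F3) is the weak regeneration property of Boone and Gaujal (2025).

\subsection{Regret and regret of exploration}

The \textbf{pseudo-regret} is $\Delta(T):=\sum_{t\le T}\Delta^*(Z_t)$.
A planning time $t$ is an \textbf{exploration time} if the previous policy has gain $g^*$ from $S_t$, and the new one can reach a pair with positive gap from $S_t$.
When there are almost surely infinitely many such times $t_{k(1)}<t_{k(2)}<\cdots$, the \textbf{regret of exploration} is
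\[
\RegExp(T):=\limsup_{i\to\infty}\E\Bigl[\sum\nolimits_{t=t_{k(i)}}^{t_{k(i)}+T}\Delta^*(Z_t)\Bigr].
\]
It is studied under the following assumption, which is Assumption~4 of Boone and Gaujal (2025) with no prior information on rewards.

\begin{assumption}\label{interior}
For every $z$, we have $\cR^0_z=[0,1]$ and $0<r(z)<1$, and every element of $\cP^0_z$ is supported within the support of $p(z)$.
\end{assumption}

\section{A corridor on which optimism gives up}

\begin{definition}[Corridor]
Let $L\ge4$, $q\in(0,\frac12]$ and $\varepsilon\in[0,\frac14]$.
Set $q_0:=1$ and $q_k:=q$ for $1\le k\le L$.
The model $M(L,q,\varepsilon)$ has the $S=2L+4$ states $o,a_0,b_0,\dots,a_L,b_L,x$, and the run starts at $o$.
\begin{itemize}
\item At $o$, the action $\Stay$ leads to $o$ with mean reward $\frac12$, and $\Go$ leads to $a_0$ with mean reward $\varepsilon$.
\item At $a_k$, the only action leads to $b_k$ with mean reward $\varepsilon$.
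\item At $b_k$, the only action has mean reward $1-\varepsilon$. It leads forward to $a_{k+1}$ with probability $q_k$, and back to $a_k$ otherwise. Here $a_{L+1}:=x$.
\item At $x$, the action $\Exit$ leads to $o$ and $\Loop$ leads to $a_0$. Both have mean reward $\varepsilon$.
\end{itemize}
Rewards are unknown, that is, $\cR^0_z=[0,1]$.
We consider two priors on transitions: \textbf{known kernel}, where $\cP^0_z=\{p(z)\}$, and \textbf{known support}, where $\cP^0_z$ is the set of all distributions on the support of $p(z)$.
\end{definition}

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,st/.style={draw,circle,minimum size=8mm,inner sep=0pt},font=\small]
\node[st] (o) at (0,0) {$o$};
\node[st] (a0) at (1.7,0) {$a_0$};
\node[st] (b0) at (3.2,0) {$b_0$};
\node[st] (a1) at (4.7,0) {$a_1$};
\node[st] (b1) at (6.2,0) {$b_1$};
\node (d) at (7.7,0) {$\cdots$};
\node[st] (aL) at (9.2,0) {$a_L$};
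\node[st] (bL) at (10.7,0) {$b_L$};
\node[st] (x) at (12.3,0) {$x$};
\draw[->] (o) to[loop left] node[left] {$\Stay$} (o);
\draw[->] (o) to node[above] {$\Go$} (a0);
\draw[->] (a0) to (b0); \draw[->] (b0) to (a1); \draw[->] (a1) to (b1);
\draw[->] (b1) to node[above] {$q$} (d);
\draw[->] (d) to node[above] {$q$} (aL);
\draw[->] (aL) to (bL);
\draw[->] (bL) to node[above] {$q$} (x);
\draw[->] (b1) to[bend left=50] node[below] {$1-q$} (a1);
\draw[->] (bL) to[bend left=50] node[below] {$1-q$} (aL);
\draw[->,dashed,rounded corners] (x) -- (12.3,1) -- node[above] {$\Loop$} (1.7,1) -- (a0);
\draw[->,rounded corners] (x) -- (12.3,-1.4) -- node[below] {$\Exit$} (0,-1.4) -- (o);
\end{tikzpicture}
\caption{The corridor. The learner must sample $\Loop$ in order to rule it out.}
\end{figure}

We name each pair by its action, or by its state when there is no choice.
The Bellman equations are solved by $g^*=\frac12$, $h^*(o)=h^*(b_k)=0$ and $h^*(a_k)=h^*(x)=\varepsilon-\frac12$.
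The only positive gaps are
\[
\Delta^*(\Go)=1-2\varepsilon,\qquad \Delta^*(\Loop)=\tfrac12-\varepsilon .
\]
So the corridor is non-degenerate, with $\cZ^{**}=\{\Stay\}$.
A tour through $\Go$ and $\Exit$ visits every state and takes $2L/q+4$ steps on average, which bounds $D$ and $H$.
A path with distinct states leaves each $b_k$ at most once. Therefore
\begin{equation}\label{parameters}
Q\le 3L/q,\qquad \chi=q^L .
\end{equation}

For $\varepsilon>0$, Assumption~\ref{interior} holds under both priors.
Moreover, raising $r(\Loop)$ to $\frac34$ gives a model with the same supports, which agrees with the corridor on $\cZ^{**}$ and shares no optimal policy with it.
By Boone and Gaujal (2025, Appendix~G.2), the existence of such a model makes the corridor explorative in their sense.
It thus satisfies all the hypotheses of their main theorem.

\section{Exponential regret constant with the vanishing multiplicative condition}

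\begin{theorem}[Main result]\label{main}
There are absolute constants $C,c>0$ such that the following holds for \texttt{KLUCRL} with episodes managed by \eqref{VM}.
\begin{enumerate}
\item \emph{Lower bound.}
Let $L\ge4$. Assume that $q\le\frac12$ with known kernel, or that $q\le c/L^2$ with known support.
There is $\varepsilon_0=\varepsilon_0(L,q)>0$ such that, on $M(L,q,\varepsilon)$ with $0\le\varepsilon\le\varepsilon_0$, almost surely
\begin{align*}
\liminf_{T\to\infty}\frac{\Delta(T)}{\log T}&\ge q^{-L}=\frac1\chi
&&\text{if $\varphi=0$, or more generally if $\varphi\le c\,(q/L)^{18}q^L$},\\
\limsup_{T\to\infty}\frac{\Delta(T)}{\log T}&\le CL
&&\text{with the doubling trick.}
\end{align*}
\item \emph{Upper bound.}
On every non-degenerate model and for every prior, almost surely
\[
\limsup_{T\to\infty}\frac{\Delta(T)}{\log T}\le C\,Q^{16}\min\Bigl\{\frac1\chi,\ 1+\frac1\varphi\Bigr\}.
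\]
\item \emph{Regret of exploration.}
If $\varphi<\infty$, then $\RegExp(T)=O(\log T)$ on every non-degenerate model that satisfies Assumption~\ref{interior} and on which $\RegExp$ is defined.
Conversely, $\RegExp(T)\ge\frac14\min\{T,\varphi\}$ on the two-armed bandit with means $\frac12$ and $\frac14$ and no prior.
\end{enumerate}
\end{theorem}

\paragraph{Comment 1}
With known kernel and $q=\frac12$, the diameter is $O(S)$, the gaps are at least $\frac14$ and all positive transition probabilities are $\frac12$ or $1$.
The regret constant is nevertheless at least $2^{S/2-2}$.
With known support and $q=c/L^2$, the diameter is $O(S^3)$ and the constant is $S^{\Omega(S)}$.
In all cases it is at least $(2D/(3S))^{S/2-2}$.
By Fatou's lemma, these lower bounds also hold for the expected regret.

\paragraph{Comment 2}
Both terms of the minimum in assertion~2 are attained up to powers of $Q$.
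For the first, this is assertion~1.
For the second, let $\varphi>0$ be small, take $q=\frac12$ and choose the largest $L$ allowed in assertion~1.
Then $Q=O(\log\frac1\varphi)$ and the constant is at least $c/(\varphi\log^{18}\frac1\varphi)$.
We have not optimized the powers.

\paragraph{Comment 3}
The theorem leaves a single scale for $f$.
If $\varphi=0$, the regret constant can be exponential.
If $\varphi=\infty$, the regret of exploration can be linear.
A choice such as $f(t)=1/\ell(t)$ avoids both.
It also meets the condition $f(t)=\Omega(t^{-1/2})$ under which Boone and Gaujal (2025) give minimax guarantees.

\paragraph{Outline of the proof}
The rest of this section proves the lower bound.
Section~\ref{sec:rates} shows that $\Loop$ has to be played $\Omega(\log T)$ times.
Section~\ref{sec:index} introduces an index whose sign governs the decisions at $o$ and $x$.
Section~\ref{sec:passage} shows that entering the corridor lowers this index by a fixed amount, barring rare accidents.
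Section~\ref{sec:conclusion} deduces that at most about a fraction $q^L$ of the trips end with $\Loop$.
Assertion~2 and the bound for the doubling trick are proved in Appendix~\ref{app:upper}, and assertion~3 in Appendix~\ref{app:regexp}.

\subsection{Visit rates in the corridor}\label{sec:rates}

We need two general lemmas, proved in Appendices~\ref{app:upper} and~\ref{app:endpoints} respectively.
The first is a quantitative version of Lemma~8 of Boone and Gaujal (2025).

\begin{lemma}[Visit rates]\label{regime}
There is an absolute constant $C_1\ge1$ such that, for every non-degenerate model and every $f$, almost surely $\sum_{z\notin\cZ^{**}}N_z(t)\le C_1Q^{18}\chi^{-1}\ell(t)$ for all large $t$.
For $z\in\cZ^{**}$, the ratio $N_z(t)/t$ converges to a positive constant.
\end{lemma}

\begin{lemma}[Endpoints of KL intervals]\label{endpoints}
Let $y_1,y_0\ge0$ be real counts of ones and zeros, with $N:=y_1+y_0>0$, and let $\beta>0$.
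Let $[\underline\theta,\overline\theta]:=\{\theta:N\kl(y_1/N,\theta)\le\beta\}$.
\begin{enumerate}
\item[(i)] We have $1-e^{-\beta/N}\le\overline\theta\le2(y_1+\beta)/N$. If $y_1>0$, then $\underline\theta\ge(y_1/N)e^{-1-\beta/y_1}$.
\item[(ii)] Both endpoints are non-decreasing in $y_1$ and non-increasing in $y_0$.
If $y_0>0$, then $\partial_{y_0}\log\overline\theta\le-(1-\overline\theta)/N$.
If also $y_1>0$, then
\[
\partial_{y_1}\overline\theta\le(y_1N)^{-1/2},\qquad
\partial_{y_0}\log\underline\theta\ge-1/y_0,\qquad
\partial_{y_1}\underline\theta\le1/N.
\]
\item[(iii)] Raising $\beta$ to $\beta'$ moves each endpoint by at most $1-\beta/\beta'$.
\end{enumerate}
\end{lemma}

From now on the model is the corridor. Set
\[
\Gamma:=C_1(3L/q)^{18}q^{-L},
\]
which does not depend on $\varepsilon$.
By \eqref{parameters} and Lemma~\ref{regime}, the pairs other than $\Stay$ are eventually played at most $\Gamma\ell(t)$ times in total.
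With known support, let $\lambda:=q^2$.
With known kernel, let $\lambda\in(0,q^2]$ be a number to be chosen later.
We assume that
\begin{equation}\label{eps}
\varepsilon\le\lambda q/\Gamma .
\end{equation}
In particular $\varepsilon\le q/(8L)$.

Let $n(t)$ be the number of arrivals at $x$ up to time $t$, and let $m(t):=N_{\Loop}(t)$.
Write $u_k:=U_{a_k}$ and $w_k:=1-U_{b_k}$, and let $v_k$ be the smallest plausible forward probability at $b_k$.
We omit the argument $t$ when it is clear.
By (F1), eventually $0\le w_k\le\varepsilon\le u_k$.

Consider a model with mean rewards $r'$ and forward probabilities $q'_k>0$.
A \textbf{lap} from $x$ to $x$ through $\Loop$ has expected length $\Lambda=1+\sum_k2/q'_k$.
Repeating it gives the gain $\frac12+Y/\Lambda$, where the \textbf{lap value} is
\[
Y=r'(\Loop)-\tfrac12+\sum_{k=0}^L\frac{r'(a_k)+r'(b_k)-1}{q'_k}.
\]
Let $t$ be a large planning time with $\pi_t(o)=\Stay$.
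Since $N_{\Stay}(t)\sim t$, Pinsker's inequality and \eqref{E2} at $o$ give $\tilde g\le\frac12+O(\sqrt{\ell/t})$.
By \eqref{E1}, every plausible model with positive forward probabilities then satisfies
\begin{equation}\label{lap}
Y\le\Lambda\cdot O\bigl(\sqrt{\ell/t}\bigr).
\end{equation}

\begin{lemma}\label{counts}
For every $f$, almost surely $m\ge(1-o(1))\ell/\log2$.
Moreover $N_{a_k}\sim N_{b_k}\sim n/q_k$, and for all large $t$,
\[
L\ell\le n\le\Gamma\ell,\qquad v_k\ge q_k/60,\qquad u_k\le3q_k\ell/n\le\tfrac34q_k .
\]
\end{lemma}

\begin{proof}
First let $t$ be a planning time with $\pi_t(o)=\Stay$.
Apply \eqref{lap} to the true kernel and the largest plausible rewards:
\[
U_{\Loop}+\sum_k\frac{u_k-w_k}{q_k}\le\tfrac12+o(1).
\]
All terms on the left are non-negative.
So $U_{\Loop}\le\frac12+o(1)$, and Lemma~\ref{endpoints}(i) gives the bound on $m$.
There are infinitely many such times, so $n\to\infty$.
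By the law of large numbers, $N_{a_k}\sim N_{b_k}\sim n/q_k$, and the empirical parameters of $a_k$, $b_k$ and $\Loop$ converge.

The same display shows that some $k\ge1$ has $u_k\le\frac q{2L}+\varepsilon+o(1)\le\frac{3q}{4L}\le\frac3{32}$.
By Lemma~\ref{endpoints}(i),
\[
\ell/N_{a_k}\le-\log(1-u_k)\le\frac{u_k}{1-u_k}\le\frac{24}{29}\cdot\frac qL .
\]
Hence $n\ge1.2L\ell$ at all large planning times with $\pi_t(o)=\Stay$.

Now let $t$ be any large time.
The action $\Stay$ is played in $[t/2,t]$, so by (F2) there is such a planning time in $[t/5,t]$.
Counts are non-decreasing and $\ell(t/5)\sim\ell(t)$, so the lower bounds on $m$ and $n$ in the statement hold at $t$.

We have $S\ell\le3L\ell\le3n$, and each $b_k$ has made at least $n$ forward moves.
So Lemma~\ref{endpoints}(i) gives $v_k\ge(1-o(1))e^{-4}q_k\ge q_k/60$.
It also gives $u_k\le(2+o(1))(\varepsilon+q_k\ell/n)$, and $\varepsilon\le q_k\ell/(4n)$ by \eqref{eps}.
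\end{proof}

\subsection{An index that governs the decisions}\label{sec:index}

Since $u_k\ge w_k$, the largest plausible lap value is obtained with the largest rewards and the smallest forward probabilities.
The \textbf{index} is this value multiplied by $\ell$:
\[
V(t):=\ell(t)\Bigl(U_{\Loop}(t)-\tfrac12+\sum_{k=0}^L\frac{u_k(t)-w_k(t)}{v_k(t)}\Bigr).
\]

\begin{lemma}\label{decisions}
Almost surely, along planning times $t\to\infty$,
\[
\pi_t(o)=\Stay\ \Rightarrow\ V(t)\le o(1),
\qquad
\pi_t(x)=\Loop\ \Rightarrow\ V(t)\ge-o(1).
\]
Moreover, if $V(t)$ is recomputed from the same samples with a level $\ell'\le\ell(t)$, it changes by $O(\ell(t)-\ell')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{counts}, every plausible model has $\Lambda\le1+120(L+1)/q$.
The first implication then follows from \eqref{lap}.
If $\pi_t(x)=\Loop$, then by \eqref{E2} the laps of $(\tilde r,\tilde p)$ have gain at least $\tilde g-\eta\ge\frac12-2\eta$.
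Their value is at least $-2\eta\Lambda=-o(1/\ell)$, which gives the second implication.
The last claim follows from Lemma~\ref{endpoints}(iii), because the $v_k$ are bounded away from zero.
\end{proof}

\subsection{Entering the corridor lowers the index}\label{sec:passage}

The $j$-th \textbf{passage} runs from the $j$-th visit to $a_0$, at time $\sigma_j$, to the $j$-th visit to $x$, at time $\tau_j$.
A \textbf{round} is a play of $a_k$ followed by a play of $b_k$, with $k\ge1$.
Let $G_j$ be the number of rounds in passage $j$.
Let $J_j$ be the number of rewards equal to $1$ collected at the states $a_0,\dots,a_L,x$ during $[\sigma_j,\tau_j]$.

The learner has no influence on these quantities, so the $(G_j,J_j)$ are i.i.d.
The variable $G_j$ is a sum of $L$ independent geometric variables of mean $1/q$.
In particular, $\mathbf P(G_j=L)=q^L$ and $\E J_j=\varepsilon(L/q+2)$.

\begin{lemma}\label{passage}
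There is an absolute constant $C_2$ such that, with
\[
\gamma:=\frac1{16\Gamma^2},\qquad
\xi_j:=\bigl(C_2\lambda G_j-\tfrac1{16}\bigr)_++C_2\varepsilon^{-1/2}J_j,
\]
we have almost surely, as $j\to\infty$,
\[
\max_{\sigma_j<t\le\tau_j+1}V(t)\le V(\sigma_j)-\gamma+\xi_j+o(1).
\]
When $\varepsilon=0$, the last term of $\xi_j$ is read as $0$.
\end{lemma}

The delicate case is that of known support.
A backward move is then good news, since it suggests more visits to $a_k$ and its optimistic reward.
The corridor is designed so that this gain is cancelled, to first order in $q$, by the shrinking of $u_k$ in the same round.

\begin{proof}
In this proof, $O(\cdot)$ hides absolute constants and $j$ is large.
By the Borel--Cantelli lemma, $G_j/\log j$ is almost surely bounded.
So $\ell(\tau_j+1)-\ell(\sigma_j)\to0$.
By Lemma~\ref{decisions}, we may freeze the level at $\ell:=\ell(\sigma_j)$ at a cost of $o(1)$.
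Throughout the passage we have $N_{a_k}\sim N_{b_k}\sim j/q_k$, and the bounds of Lemma~\ref{counts} hold.
Set $\delta:=(\ell/j)^2\in[\Gamma^{-2},1]$.
We bound the effect of each sample by integrating Lemma~\ref{endpoints}(ii) over one unit of $y_0$ or $y_1$.

\emph{A zero reward at $a_0$.}
This is the first step of the passage.
During the update, $\ell/(2j)\le1-e^{-\ell/j}\le u_0\le\frac34$.
So $u_0$ falls by at least $\ell/(8j^2)$.
As $v_0=1$, the index falls by at least $\delta/8$.

\emph{The term $u_k/v_k$ in a round with a zero reward at $a_k$.}
Let $N:=N_{a_k}\sim j/q$.
Since $u_k\le q$, the first step lowers $\log u_k$ by at least $(1-q-o(1))/N$.
With known kernel, $v_k$ is constant and the term does not increase.
With known support, the second step lowers $\log v_k$ by at most $(1+o(1))/((1-q)N)$.
Because $\frac1{1-q}-(1-q)\le3q$, the quantity $\log(u_k/v_k)$ rises by at most $4q/N=O(q^2/j)$.
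As $u_k/v_k=O(\ell/j)$, the index rises by $O(q^2\delta)$.
In both cases the rise is at most $O(\lambda\delta)$, also in the middle of the round.

\emph{The term $w_k/v_k$ in a play of $b_k$, for $k\ge0$.}
The play multiplies $w_k$ by at least $1-O(1/j)$.
It raises $v_k$ by at most $1/N_{b_k}$, hence by a factor $1+O(1/j)$.
As $w_k/v_k\le60\varepsilon/q$, the index rises by $O(\varepsilon\ell/(qj))$.
This is $O(\lambda\delta)$ by \eqref{eps}, since $1/\Gamma\le\ell/j$.

\emph{The step at $x$.}
Neither $\Exit$ nor a zero reward on $\Loop$ raises the index.

\emph{A reward $1$ at $a_k$ or on $\Loop$.}
If the pair has count $N$, its upper endpoint rises by at most $(1+o(1))/(N\sqrt\varepsilon)$.
Since $N_{a_k}v_k\ge c\ell$ and $m\ge\ell$, the index rises by $O(\varepsilon^{-1/2})$.
Such a reward may also cost us the fall at $a_0$, or the cancellation in one round.
Either loss is $O(\delta)=O(1)$.

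Summing these contributions, for $\sigma_j<t\le\tau_j+1$,
\[
V(t)\le V(\sigma_j)-\frac\delta{16}+\delta\Bigl(C_2\lambda G_j-\frac1{16}\Bigr)+C_2\varepsilon^{-1/2}J_j+o(1).
\]
The claim follows from $\Gamma^{-2}\le\delta\le1$.
\end{proof}

\subsection{Establishing the lower bound}\label{sec:conclusion}

Boone (2023) studied the exploration of \texttt{UCB} by viewing its index as a random walk with negative drift.
In the same spirit, we compare $V$ with the queueing recursion of Lindley (1952).

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Take $c$ small enough that the condition on $\varphi$ implies $\varphi\Gamma<1$.
Then $f(t)\to0$, and eventually $f(t)N_z(t)<1$ for every $z\ne\Stay$.
Write $V_j:=V(\sigma_j)$.

\STEP{1} \emph{We have $V_{j+1}\le(V_j-\gamma+\xi_j)_++o(1)$.}

No pair that enters $V$ is played during $[\tau_j+1,\sigma_{j+1})$.
If $\Stay$ is not played in this interval, then $\sigma_{j+1}\le\tau_j+2$, and $V_{j+1}\le V(\tau_j+1)+o(1)$ by Lemma~\ref{decisions}.
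Otherwise, let $k$ be the episode of the last such play, and let $t':=\max\{t_k,\tau_j+1\}$.
By (F2), $\sigma_{j+1}=t_{k+1}+1\le(1+o(1))t'$.
Hence $V_{j+1}\le V(t')+o(1)$, and $V(t')\le o(1)$ if $t'=t_k$, again by Lemma~\ref{decisions}.
In all cases $V_{j+1}\le V(\tau_j+1)_++o(1)$, and Lemma~\ref{passage} applies.

\STEP{2} \emph{We have $\limsup m/n\le q^L+\E\xi_1/\gamma$.}

Let $B_j$ be the indicator that $G_j>L$ and $\Loop$ is played at time $\tau_j$.
If $G_j>L$, some $a_k$ is visited twice during the passage.
Since $fN_{a_k}<1$, one play of $a_k$ is enough to satisfy \eqref{VM}, so the two visits belong to different episodes.
The policy in use at $\tau_j$ was thus computed at some $t\in(\sigma_j,\tau_j]$.
If $B_j=1$, Lemmas~\ref{decisions} and~\ref{passage} at this time give $V_j-\gamma+\xi_j\ge-o(1)$.
The positive part in STEP~1 can then be dropped.
Whatever the value of $B_j$, it follows that
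\[
(V_{j+1})_+\le(V_j)_++\xi_j-\gamma B_j+o(1).
\]
Summing from a large index on, we get $\gamma\sum_{j\le n}B_j\le\sum_{j\le n}\xi_j+o(n)$.
Since $m\le\sum_{j\le n}(B_j+\ind\{G_j=L\})$, the law of large numbers gives the claim.

\STEP{3} \emph{The parameters can be chosen so that $\E\xi_1\le\gamma q^L/10$.}

We make each of the two terms of $\xi_1$ have expectation at most $\gamma q^L/20$.
With known kernel, the first has expectation at most $C_2\lambda L/q$, and it suffices to take $\lambda$ small.
With known support, $\lambda=q^2$.
A geometric variable $X$ of mean $1/q$ has $\E e^{qX/2}=q/(e^{-q/2}-1+q)\le2$.
Using $y_+\le\frac2qe^{qy/2}$, we obtain
\[
\E\bigl(C_2q^2G_1-\tfrac1{16}\bigr)_+\le2C_2q\,2^L\exp\Bigl(-\frac1{32C_2q}\Bigr).
\]
By the definition of $\Gamma$, we have $\log\bigl(40C_22^L/(\gamma q^L)\bigr)\le CL\log\frac1q$.
If $q\le c/L^2$, then $L\log\frac1q\le L/\sqrt q\le\sqrt c/q$.
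So the right-hand side above is at most $\gamma q^L/20$ when the absolute constant $c$ is small.

The second term has expectation $C_2\sqrt\varepsilon\,(L/q+2)$.
We choose $\varepsilon_0$ so that this is at most $\gamma q^L/20$, and so that \eqref{eps} holds.

\STEP{4} \emph{Conclusion.}

We now have $m\le(1.1+o(1))q^Ln$.
By Lemma~\ref{counts}, eventually $n\ge1.3\,q^{-L}\ell$.
Every passage is preceded by $\Go$ or $\Loop$, and $q^L\le\frac1{16}$.
So $\Go$ is eventually played at least $n-m\ge0.93\,n$ times.
Its gap is at least $0.9$, and $1.3\times0.93\times0.9>1$.
Therefore $\Delta(T)\ge q^{-L}\log T$ for all large $T$.
\end{proof}

\section{Beyond the corridor}

Our results concern \texttt{KLUCRL} with \eqref{VM} and are asymptotic, like the model dependent guarantees to which they respond.
The bounds on $\Delta(T)$ describe almost every run, and we do not claim the upper bounds in expectation.
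The lower bound relies on prior knowledge of the support, and on corridor rewards that are deterministic or nearly so.
The randomly drawn ergodic models used in experiments by Boone and Gaujal (2025) are not of this kind, so there is no conflict with their observations.
We do not know whether the exponential loss can occur when all mean rewards are bounded away from $0$ and $1$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

R.~Agrawal, M.~Hegde and D.~Teneketzis (1988). Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. \emph{IEEE Transactions on Automatic Control} 33.

V.~Boone (2023). The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437.

V.~Boone (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

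V.~Boone and B.~Gaujal (2023). The regret of exploration and the control of bad episodes in reinforcement learning. \emph{ICML}.

V.~Boone and B.~Gaujal (2025). Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480.

V.~Boone and O.-A.~Maillard (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

C.~Dann, T.~Marinov, M.~Mohri and J.~Zimmert (2021). Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. arXiv:2107.01264.

S.~Filippi, O.~Capp\'e and A.~Garivier (2010). Optimism in reinforcement learning and Kullback--Leibler divergence. arXiv:1004.5229.

T.~Jaksch, R.~Ortner and P.~Auer (2010). Near-optimal regret bounds for reinforcement learning. \emph{JMLR} 11.

D.~V.~Lindley (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society} 48.

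R.~Ortner (2010). Online regret bounds for Markov decision processes with deterministic transitions. \emph{Theoretical Computer Science} 411.

I.~Osband, B.~Van Roy, D.~Russo and Z.~Wen (2019). Deep exploration via randomized value functions. \emph{JMLR} 20.

M.~Simchowitz and K.~Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.

D.~Williams (1991). \emph{Probability with Martingales}. Cambridge University Press.
\par\endgroup

\appendix

\section{Endpoints of KL intervals: Proof of Lemma~\ref{endpoints}}\label{app:endpoints}

Let $a:=y_1/N$.

(i) For $\theta\ge a$, we have
\[
\frac{(\theta-a)^2}{2\theta}\le\kl(a,\theta)=\int_a^\theta\frac{y-a}{y(1-y)}\,dy\le-\log(1-\theta).
\]
This gives both bounds on $\overline\theta$.
The bound on $\underline\theta$ follows from $\kl(a,\theta)\ge a\log(a/\theta)+(1-a)\log(1-a)\ge a\log(a/\theta)-a$.

(ii) The partial derivatives of $N\kl(a,\theta)$ in $y_1$, $y_0$ and $\theta$ are $\log\frac a\theta$, $\log\frac{1-a}{1-\theta}$ and $\frac{N(\theta-a)}{\theta(1-\theta)}$.
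So an endpoint $\theta\in(0,1)$ satisfies
\[
\partial_{y_1}\theta=\frac{\theta(1-\theta)}{N\,\mathrm{lm}(a,\theta)},\qquad
\partial_{y_0}\theta=-\frac{\theta(1-\theta)}{N\,\mathrm{lm}(1-a,1-\theta)},
\]
where $\mathrm{lm}(a,b):=(a-b)/(\log a-\log b)$ is the logarithmic mean.
Monotonicity follows.
The logarithmic mean lies between $\sqrt{ab}$ and $\max\{a,b\}$.
The four bounds follow, in order, from $\mathrm{lm}(1-a,1-\overline\theta)\le1$, from $\mathrm{lm}(a,\overline\theta)\ge(a\overline\theta)^{1/2}$, from $\mathrm{lm}(1-a,1-\underline\theta)\ge1-a$ and from $\mathrm{lm}(a,\underline\theta)\ge\underline\theta$.

(iii) If $\theta$ belongs to the interval of level $\beta'$, then $a+\frac\beta{\beta'}(\theta-a)$ belongs to the interval of level $\beta$, by convexity of $\kl(a,\cdot)$. \qed

\section{Model dependent upper bounds}\label{app:upper}

We combine the usual optimistic decomposition (Jaksch et al., 2010) with a count of the costly episodes.
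The idea of charging such episodes to under-sampled pairs through (F3) comes from the coherence lemma of Boone and Gaujal (2025).

We use two standard facts (Williams, 1991, \S12.13--12.15).
First, if a martingale has bounded increments that vanish outside a predictable set of steps, then it is almost surely $o(n)+O(1)$ after $n$ such steps.
Second, for adapted events $A_k$, the sums $\sum_k\ind\{A_k\}$ and $\sum_k\mathbf P(A_k|\mathcal F_{k-1})$ are almost surely both finite or asymptotically equivalent (L\'evy's lemma).

\paragraph{Notations}
Consider an episode with policy $\pi$.
A state is \textbf{settled} if it belongs to $\cS^*$ and $\pi=\pi^*$ on all of $\cS^*$.
Once at a settled state, the episode stays in $\cS^*$ and has no further regret.
The episode has \textbf{type I} if $\pi\ne\pi^*$ somewhere on $\cS^*$.
It has \textbf{type II} if it does not have type I and starts outside $\cS^*$.
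All other episodes start at a settled state. Therefore:
\begin{itemize}
\item[(F4)] Between two type II episodes that reach $\cS^*$, there is a type I episode.
\end{itemize}

Suppose that $M$ is plausible at the planning time.
Set $d:=h^*-\tilde h$ and $\zeta:=\tilde g+\eta-g^*\ge0$, and let
\[
e(z):=(1+D)\sqrt{2S\ell/N_z}+2\eta .
\]
By Pinsker's inequality, $|\tilde r(z)-r(z)|+|(\tilde p(z)-p(z))\tilde h|\le e(z)-2\eta$.
Combining \eqref{E2} and \eqref{E1} with the definition of the gaps, we get
\begin{align}
d(s)-p(z)d&\ge\Delta^*(z)+\zeta-e(z)&&\text{for }z=(s,\pi(s)),\label{da}\\
d(s)-p(z)d&\le\zeta&&\text{for }z=(s,\pi^*(s)).\label{db}
\end{align}

\subsection{Proof of Theorem~\ref{main}, assertion 2}

Define
\[
\kappa:=\frac{H+1}{\Delta_{\min}},\qquad W:=1+H+2\kappa D,\qquad e_0:=\frac{\Delta_{\min}}{4W},\qquad K_0:=\frac{8S(1+D)^2}{e_0^2}.
\]
Thus $\kappa\le CQ^2$, $W\le CQ^3$ and $K_0\le CQ^{11}$.
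Fix $K\ge K_0$.
A pair is \textbf{rare} in episode $k$ if $N_z(t_k)<K\ell(t_k)$.
An episode is \textbf{valid} if $M\in\cM(t_k)$ and $4\eta\le e_0$.
By (F1), all but finitely many episodes are valid.
In a valid episode, pairs that are not rare have $e(z)\le e_0$.
By (F2), the episodes started by time $T$ play rare pairs at most
\[
R(T):=|\cZ|(2K\ell(T)+3)
\]
times in total.

\STEP{1} \emph{In a valid episode, there is a vector $\Psi$ with $\spn(\Psi)\le W$ such that $\Psi(s)-p(z)\Psi\ge\frac12$ whenever $s$ is not settled and $z=(s,\pi(s))$ is not rare.}

\begin{proof}
Choose $s_0\in\cS^*$, with $\pi(s_0)\ne\pi^*(s_0)$ if possible.
Let $\psi(s)\in[0,H]$ be the expected number of steps that $\pi^*$ takes from $s$ to $s_0$.
Let $s$ be unsettled.
If $\pi(s)=\pi^*(s)$, then $s\ne s_0$ and $\psi(s)-p(z)\psi=1$.
Otherwise $\kappa\Delta^*(z)\ge H+1$.
In both cases $\psi(s)-p(z)\psi\ge1-\kappa\Delta^*(z)$.
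Take $\Psi:=\psi+\kappa d$, and use \eqref{da} with $\kappa e_0\le\frac12$.
\end{proof}

Let $\rho$ be the number of steps that $\pi$, if never interrupted, takes to reach a state that is settled or whose pair is rare.
By STEP~1 and optional stopping, $\E\rho\le2W$ from every state.

\STEP{2} \emph{Let $\mathcal E$ be a family of valid episodes, with membership determined at the planning time. Let $E(T)$ count those started by time $T$. Their total pseudo-regret up to $T$ is at most}
\[
(1+D)(1+o(1))\bigl(2WE(T)+3WR(T)\bigr)+O(1).
\]

\begin{proof}
Let $n$ be the number of steps up to $T$ that these episodes spend at unsettled states.
Sum $\Psi(S_t)-p(Z_t)\Psi$ over these steps.
By STEP~1, the sum is at least $\frac12n-(W+\frac12)R(T)$.
The steps form an initial segment of each episode, so the terms $\Psi(S_t)-\Psi(S_{t+1})$ telescope to at most $WE(T)$.
What remains is a martingale, which is $o(n)+O(1)$.
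Each of the $n$ steps costs at most $1+D$.
\end{proof}

\STEP{3} \emph{The bound holds with $1/\chi$.}

\begin{proof}
Take $K=K_0$.
Let $\mathcal E$ consist of the valid episodes whose policy can reach a rare pair from the first state.
By (F3) and L\'evy's lemma, $E(T)\le(1+o(1))R(T)/\chi$.
By STEP~2, their pseudo-regret is eventually at most $CQ^{16}\chi^{-1}\log T$.

We claim that the other valid episodes have no regret.
In such an episode, let $\mathcal X$ be the set of reachable states.
It is closed under $\pi$ and carries no rare pair, so $\rho$ is the hitting time of the settled states.
Applying \eqref{da} at a minimizer of $d$ on $\mathcal X$ gives $\zeta\le e_0$.
Summing \eqref{db} along $\pi^*$ then gives $d(s)-d(s')\le He_0$ for all $s\in\cS$ and $s'\in\cS^*$.
For an unsettled $s\in\mathcal X$, summing \eqref{da} along $\pi$ until $\rho$ yields
\[
\Delta^*(s,\pi(s))\le He_0+e_0\E\rho\le3We_0<\Delta_{\min}.
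\]
So this gap is zero.
\end{proof}

\STEP{4} \emph{If $\varphi>0$, the bound holds with $1+1/\varphi$.}

\begin{proof}
Take $K=K_0+8W/\min\{1,\varphi\}$.
Require also of valid episodes that $f(t_k)\ell(t_k)\ge\frac12\min\{1,\varphi\}$, which excludes finitely many.
Pairs that are not rare then have $f(t_k)N_z(t_k)\ge4W$.
By Markov's inequality, $\rho\le4W$ with probability at least $\frac12$.
On that event, \eqref{VM} is not triggered up to and including the arrival at the target.
So every valid episode has conditional probability at least $\frac12$ of playing a rare pair or reaching a settled state.

Let $\mathcal E$ consist of the valid episodes of type I or II, and let $E_{\rm I}(T)$ and $E_{\rm II}(T)$ count each type.
Type I episodes have no settled state, so L\'evy's lemma gives $E_{\rm I}\le(2+o(1))R$.
With (F4), it gives $E_{\rm II}\le(2+o(1))(R+E_{\rm I})$.
Hence $E(T)\le(8+o(1))R(T)$.
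The other valid episodes have no regret, and STEP~2 concludes.
\end{proof}

\subsection{Proof of Lemma~\ref{regime}}

Let $\psi(s)\le H$ be the expected number of steps that $\pi^*$ takes from $s$ to $\cS^*$.
Every pair $z=(s,a)$ satisfies
\[
\ind\{z\notin\cZ^{**}\}\le\kappa\Delta^*(z)+\psi(s)-p(z)\psi .
\]
Sum this along the run.
The martingale increments $\psi(S_{t+1})-p(Z_t)\psi$ vanish when $Z_t\in\cZ^{**}$.
Hence $\sum_{z\notin\cZ^{**}}N_z(T)\le(1+o(1))\kappa\Delta(T)+O(1)$, and assertion~2 gives the first claim.

For $z\in\cZ^{**}$, let $\mu(z)>0$ be its stationary probability under $\pi^*$.
The Poisson equation provides $h$ such that $\ind\{z'=z\}=\mu(z)+h(s')-p(z')h$ for all $z'=(s',\pi^*(s'))$.
All but $O(\log T)$ of the first $T$ steps use such pairs.
Summing gives $N_z(T)=\mu(z)T+o(T)$. \qed

\subsection{The doubling trick on the corridor}

Let $f\equiv1$ and assume \eqref{eps}.
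By Lemma~\ref{counts}, $\sum_k(u_k-w_k)/v_k\le180(L+1)\ell/n$.
By Lemma~\ref{endpoints}(i), any of $\Loop$, $\Go$ and $\Exit$ with count $N\ge\ell$ has $U_z\le2\varepsilon+2\ell/N+o(1)$.
Moreover $n\ge m$, and both $n$ and $N_{\Exit}$ are at least $N_{\Go}-1$.

Take $C$ large.
If $m\ge CL\ell$, then every plausible lap value is at most $-\frac14$, so $\Loop$ is not selected by Lemma~\ref{decisions}.
Likewise, suppose that $N_{\Go}\ge CL\ell$.
In every plausible model, the expected reward of a tour through $\Go$ and $\Exit$ then falls short of half its expected length by at least $\frac14$.
By the same argument, the policy $(\Go,\Exit)$ is not selected.

By (F2), $\Loop$ is thus played $O(L\ell)$ times, and so is $\Go$ under the policy $(\Go,\Exit)$.
Under $(\Go,\Loop)$, the action $\Go$ is played at most once per episode.
Every completed episode doubles a count, so there are at most $|\cZ|\log_2T+1$ episodes.
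All gaps are at most $1$, hence $\limsup\Delta(T)/\log T\le CL$. \qed

\section{Regret of exploration: Proof of Theorem~\ref{main}, assertion 3}\label{app:regexp}

\subsection{Logarithmic regret of exploration for finite $\varphi$}

Boone and Gaujal (2025) treat the case $\varphi=0$ by their shrinking-shaking argument: the confidence regions of non-optimal pairs shrink faster than those of optimal pairs fluctuate.
We follow this idea and give a complete proof for all finite $\varphi$.
Constants may now depend on the model and on $\varphi$.

Fix $T\ge2$.
Let $\tau:=t_{k(i)}$, let $\tau^-$ be the previous planning time, and let $i\to\infty$.
Put $\Gamma:=C_1Q^{18}/\chi$.
By Lemma~\ref{regime} and (F2), late episodes play each $z\notin\cZ^{**}$ at most $B:=(\varphi+1)\Gamma+3$ times.
Also $\ell(\tau+T)-\ell(\tau^-)\to0$.

Let $\nu_0$ be any of the true reward or transition distributions, seen as an interior point of the simplex on its support.
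Distances are in $\ell_1$.
By continuity, there are $\delta_0>0$ and $\delta\in(0,\delta_0/2]$, common to all these $\nu_0$, such that on that simplex
\[
\KL(\nu'\|\nu)<\frac1{2\Gamma}\ \text{ if $\nu,\nu'$ are within $\delta_0$ of $\nu_0$},\qquad
\KL(\nu'\|\nu)\le\frac{\delta_0^2}{16}\ \text{ if they are within $\delta$}.
\]
By Hoeffding's inequality, there is an integer $n_T=O(\log T)$, at least $\max\{32/\delta_0^2,4B/\delta\}$, such that the following event $\mathcal A_i$ has probability at least $1-1/T$.
For every $z$ and every $n\ge n_T$, the first $n$ samples of $z$ from time $\tau$ on, if they exist, have empirical distributions within $\delta/2$ of the true ones.

A pair $z\notin\cZ^{**}$ is \textbf{fresh} at time $t$ if $N_z(t)-N_z(\tau)<n_T$.
The next two steps hold almost surely for all large $i$ such that $\mathcal A_i$ occurs, and for all $t\in[\tau,\tau+T]$.

\STEP{1} \emph{If $z\notin\cZ^{**}$ is not fresh at $t$, then $\cP_z(t)\subseteq\cP_z(\tau^-)$ and $U_z(t)\le U_z(\tau^-)-\tau^{-1/4}$.}

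\begin{proof}
The pair $z$ is played after $\tau$, so for large $i$ it is one of the pairs that are played infinitely often.
Hence $N:=N_z(\tau^-)\to\infty$.
Consider either its rewards or its transitions.
Let $\hat\nu$ be the empirical distribution at $\tau^-$, and let $\beta\ge N/\Gamma$ be the confidence level at that time.
Let $\bar\nu$ be the empirical distribution of the $n\ge n_T$ samples collected in $[\tau^-,t)$.
At most $B$ of them precede $\tau$, so both $\hat\nu$ and $\bar\nu$ are within $\delta$ of $\nu_0$.

Let $F(\nu):=N\KL(\hat\nu\|\nu)$, and let $F_t$ be the corresponding function at time $t$.
Both are infinite on the boundary of the simplex.
In its interior, $F(\nu)+n\KL(\bar\nu\|\nu)-F_t(\nu)$ does not depend on $\nu$, because the terms in $\log\nu$ cancel.
Evaluating it at $\hat\nu$ gives
\[
F_t(\nu)\ge F(\nu)+n\bigl(\KL(\bar\nu\|\nu)-\KL(\bar\nu\|\hat\nu)\bigr).
\]
Suppose that $F(\nu)\ge\beta-1$.
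Then $\KL(\hat\nu\|\nu)\ge1/(2\Gamma)$, so $\nu$ is at distance more than $\delta_0$ from $\nu_0$.
By Pinsker's inequality, $\KL(\bar\nu\|\nu)\ge\delta_0^2/8$.
Therefore $F_t(\nu)\ge\beta-1+n\delta_0^2/16\ge\beta+1$.
The level at time $t$ is $\beta+o(1)$, so every $\nu$ that is plausible at $t$ has $F(\nu)<\beta-1$.
This proves the inclusion.

For rewards, identify distributions with their means and let $U:=U_z(\tau^-)$.
We have $F(U)=\beta$, and the derivative of $F$ at $U$ is at most $N/(1-U)$.
By convexity, $U-U_z(t)\ge(1-U)/N$.
Let $y\to\infty$ be the number of zero rewards of $z$ before $\tau^-$.
Lemma~\ref{endpoints}(i), with ones and zeros exchanged, gives $1-U\ge(y/N)e^{-1-\beta/y}$.
As $N$ and $\beta$ are $O(\log\tau)$, we get $U-U_z(t)\ge\tau^{-o(1)}$.
\end{proof}

\STEP{2} \emph{If $t$ is a planning time, then every recurrent class of pairs of $\pi_t$, other than $\cZ^{**}$, contains a fresh pair.}

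\begin{proof}
Suppose that $\cC\ne\cZ^{**}$ is a recurrent class with no fresh pair.
It contains a pair outside $\cZ^{**}$, because $\pi^*$ is irreducible on $\cS^*$.
Let $(\tilde r,\tilde p,\tilde h)$ be given by \eqref{E2} at time $t$.
Define $(r'(z),p'(z)):=(U_z(\tau^-),\tilde p(z))$ for $z\in\cC\setminus\cZ^{**}$, and $(r',p'):=(r,p)$ elsewhere.
By STEP~1 and (F1), this model is plausible at $\tau^-$.
By Assumption~\ref{interior}, the class $\cC$ is closed under $p'$, so it carries a stationary distribution $\mu'$.
From every state of $\cC$, a pair outside $\cZ^{**}$ is played within $S$ steps with probability at least $\chi$, since $p'=p$ on $\cZ^{**}$.
Hence $\mu'(\cC\setminus\cZ^{**})\ge\chi/S$.

Put $\omega:=\sqrt{\log(\tau)/\tau}$.
By Lemma~\ref{regime}, $e(z)=O(\omega)$ on $\cZ^{**}$, both at $\tau^-$ and at $t$.
So \eqref{E2} and STEP~1 give, for $z=(s,a)\in\cC$,
\[
r'(z)+p'(z)\tilde h-\tilde h(s)\ge g^*-O(\omega)+\tau^{-1/4}\ind\{z\notin\cZ^{**}\}.
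\]
Average this against $\mu'$ and apply \eqref{E1} at time $\tau^-$.
The value of $\zeta$ at $\tau^-$ is then at least $\frac\chi S\tau^{-1/4}-O(\omega)$.

On the other hand, $\tau$ is an exploration time, so $\pi_{\tau^-}$ has a recurrent class with gain $g^*$.
This class has zero gaps, hence equals $\cZ^{**}$.
Applying \eqref{da} at time $\tau^-$ and at a minimizer of $d$ on $\cS^*$ gives $\zeta=O(\omega)$.
This is a contradiction for large $\tau$.
\end{proof}

\STEP{3} \emph{We have $\RegExp(T)=O(\log T)$.}

\begin{proof}
Consider the episodes that start in $[\tau,\tau+T]$ before the first one for which the conclusion of STEP~2 fails.
Whether an episode is one of these is determined at its planning time.
Let $E_{\rm I}$ and $E_{\rm II}$ count those of each type.
By (F3), with conditional probability at least $\chi$, such an episode plays a fresh pair if it has type I, and plays a fresh pair or reaches $\cS^*$ if it has type II.
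At most $|\cZ|n_T$ episodes play a fresh pair. With (F4), we obtain
\[
\chi\,\E[E_{\rm I}]\le|\cZ|n_T,\qquad \chi\,\E[E_{\rm II}]\le|\cZ|n_T+1+\E[E_{\rm I}].
\]
Outside an event of probability $1/T+o(1)$, the conclusion of STEP~2 holds in the whole window, and each episode costs at most $B|\cZ|(1+D)$.
On the exceptional event, the window costs at most $(T+1)(1+D)$.
Letting $i\to\infty$ gives $\RegExp(T)=O(n_T)$.
\end{proof}

\subsection{The lower bound on the two-armed bandit}

This is a quantitative variant of Theorem~6 of Boone and Gaujal (2025).
Let arm $1$ have mean $\frac12$ and arm $2$ have mean $\frac14$.
By Lemma~\ref{regime}, $N_1(t)\sim t$, so arm $1$ is selected at infinitely many planning times.
At those times, $U_2\le U_1+2\eta=\frac12+o(1)$.
By Lemma~\ref{endpoints}(i), we then have $N_2\ge(1-o(1))\ell/\log2$.

It follows that arm $2$ is also selected infinitely often, so there are infinitely many exploration times $\tau$.
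By (F2), they eventually satisfy $N_2(\tau)\ge\log\tau$.
The episode that starts at $\tau$ plays arm $2$ more than $f(\tau)N_2(\tau)\ge f(\tau)\log\tau$ times, at a cost of $\frac14$ each.
Fatou's lemma gives $\RegExp(T)\ge\frac14\min\{T,\varphi\}$. \qed

\end{document}
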